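\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CKA}{\mathrm{CKA}_{lin}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{Sensitivity of CKA to Subset Translation:\\ A Short Proof by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Centered Kernel Alignment (CKA) is a standard score for comparing the internal representations of neural networks. A theorem of Davari et al.\ describes one of its failure modes: it gives, in closed form, the limiting score between a set of representations and a copy in which some of the points are moved arbitrarily far in a common direction. The published proof is a calculation of several pages over pairs of data points. In this work we prove the full theorem in a few lines from the definition of CKA. Since the score ignores scale, the translated copy can be divided by the translation distance. After centering, it then converges to a matrix of rank one, where the score can be read off. The argument applies to subsets of every size, and it identifies the limit as the CKA between the data and the binary label recording which points were moved.
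\end{abstract}

\section{Introduction}\label{s:intro}

Many questions about deep networks come down to whether two layers, or two models, organize the same inputs in the same way. Since the work of \citet{kornblith2019}, such questions have often been answered by computing Centered Kernel Alignment (CKA) with a linear kernel. To interpret the resulting number, one needs to know which changes to a representation it reacts to, and by how much.

\citet{davari2023} gave an exact answer for \emph{subset translations}, in which some points stay fixed and all the others are shifted by one vector. Their main theorem expresses the limit of linear CKA, as the shift grows, through the size and mean of the fixed subset and the variance and effective dimension of the data. It shows that the score can collapse under a change that a linear readout does not see. Their proof expands the numerator and denominator of CKA in powers of the translation distance and then simplifies the ratio of leading coefficients. We instead take the limit of the rescaled representations themselves, before computing any inner product, which leaves nothing to expand.

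Our contribution is this proof. In Sec.~\ref{s:background} we derive the elementary properties of CKA that it uses. In Sec.~\ref{s:theory}, Thm.~\ref{thm:main} states the result of Davari et al.\ for all subset sizes, and Cor.~\ref{cor:outlier} and~\ref{cor:sep} recover their applications to outliers and to linear separability. The complete proofs are in Appendix~\ref{a:proofs} and depend on none of the works cited.

\section{Background on CKA and Related Work}\label{s:background}

\paragraph{Representations} The responses of $p$ neurons to $n$ inputs form a matrix $X\in\R^{n\times p}$ with rows $x_1,\dots,x_n$. We write $\one\in\R^n$ for the all-ones vector and $H=I-\frac1n\one\one^\top$, so that $H=H^\top=H^2$ and $H\one=0$. The matrix $X$ is \emph{centered} if $HX=X$. Vectors carry the Euclidean norm $\|\cdot\|$ and matrices the Frobenius norm $\|\cdot\|_F$.

\paragraph{CKA} For two $n\times n$ kernel matrices, put $\HSIC(K,L)=\tr(KHLH)/(n-1)^2$ \citep{gretton2005}. By definition,
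\[
\CKA(X,Y)=\frac{\HSIC(K,L)}{\sqrt{\HSIC(K,K)\,\HSIC(L,L)}},\qquad K=XX^\top,\quad L=YY^\top .
\]
Cyclicity of the trace gives $\tr(XX^\top HYY^\top H)=\|X^\top HY\|_F^2$. Hence replacing $Y$ by $HY$ does not change the score, and for nonzero centered $X$ and $Y$,
\begin{equation}\label{eq:cka}
\CKA(X,Y)=\frac{\|X^\top Y\|_F^2}{\|X^\top X\|_F\,\|Y^\top Y\|_F}.
\end{equation}
The right side is continuous at every $Y\ne0$, and it is unchanged when $Y$ is multiplied by a nonzero scalar. The formula and its scale invariance are standard \citep{kornblith2019}; in statistics the same quantity is called the RV coefficient \citep{robert1976}.

\paragraph{Alignment with labels} Kernel alignment was first used to compare a kernel with class labels \citep{cristianini2001}, and its centered form was developed by \citet{cortes2012}. The link between alignment with a binary label and the distance between the two class means is known from feature selection \citep{neumann2005,song2007}. \citet[Thm.~1]{zheng2014} show that the alignment of centered data with a class indicator kernel is proportional to the trace of the between-class scatter matrix divided by the Frobenius norm of the total scatter matrix. Our evaluation of the limit, Eq.~\ref{eq:evaluate}, is a two-class calculation of this familiar kind.

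\paragraph{Sensitivity of CKA} The strong influence of leading principal components on CKA was documented by \citet{ding2021} and analyzed further by \citet{cloos2024}, while \citet{nguyen2022} traced the block structure of CKA heatmaps to a small group of inputs. The closest work to ours is \citet{davari2023}, to whom Thm.~\ref{thm:main} and its two applications are due. Their appendix contains the only earlier proof of the theorem that we know of. It sorts the pairs of data points into three classes, expands two products of inner products in each class, and reduces the resulting ratio of double sums through eleven successive equalities. It then rewrites the numerator as a squared distance between two means, treats the denominator by singular value decomposition, and eliminates one of the means. The rescaling argument needs none of these steps.

\section{CKA sensitivity to subset translation by rescaling}\label{s:theory}

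CKA matches the rows of its two arguments by position, so we describe a subset of the representations by a set $S\subset\{1,\dots,n\}$ of row indices. The symbols $\E_{x\in S}$ and $\E_{x\in X}$ denote the average over these rows and over all rows. We assume $X\neq0$, since CKA is otherwise undefined.

\begin{theorem}[\citealp{davari2023}, Thm.~1 and Cor.~2]\label{thm:main}
Let $X\in\R^{n\times p}$ be nonzero and centered, let $\rho=|S|/n\in(0,1)$, and let $v\in\R^p$ be a unit vector. Obtain $X_{S,v,c}$ from $X$ by adding $cv$ to each row outside $S$. Then
\begin{equation}\label{eq:main}
\lim_{c\to\infty}\CKA(X,X_{S,v,c})
=\Gamma(\rho)\,\frac{\|\E_{x\in S}[x]\|^2}{\E_{x\in X}[\|x\|^2]}\,\sqrt{\dim_{PR}(X)}.
\end{equation}
Here $\Gamma(\rho)=\rho/(1-\rho)$, which lies in $(0,1]$ when $\rho\le\frac12$, and $\dim_{PR}(X)=(\sum_i\lambda_i)^2/\sum_i\lambda_i^2\in[1,p]$ is the participation ratio of the covariance eigenvalues $\lambda_1,\dots,\lambda_p$ of $X$.
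\end{theorem}

The proof, given in Appendix~\ref{a:proofs}, follows a simple picture. Measured in units of $c$, the translated data consist of two clusters about one unit apart, each of which shrinks to a point as $c$ grows. All that remains of a data point is the cluster it belongs to. If $s\in\{0,1\}^n$ is the indicator of $S$, regarded as a representation with a single neuron, the proof shows that
\begin{equation}\label{eq:label}
\lim_{c\to\infty}\CKA(X,X_{S,v,c})=\CKA(X,s).
\end{equation}

This accounts for the shape of Eq.~\ref{eq:main}. The direction $v$ is absent because $s$ does not involve it. Exchanging $S$ with its complement leaves the limit unchanged because it only flips the sign of the centered label $Hs$. The factor $\Gamma(\rho)\|\E_{x\in S}[x]\|^2$ is the squared norm of the covariance between data and label, divided by the variance of the label. The two remaining factors together are the reciprocal of the Frobenius norm of the covariance matrix of $X$.

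\paragraph{Sensitivity to outliers} When $S$ has one element, shifting all other points by $cv$ is the same, after centering, as shifting that one point by $-cv$. The theorem therefore covers the creation of a single outlier.

\begin{corollary}[\citealp{davari2023}, Cor.~3]\label{cor:outlier}
If $S$ consists of the index of one row $\hat x$, the limit in Thm.~\ref{thm:main} is
\[
\frac{\|\hat x\|^2}{\E_{x\in X}[\|x\|^2]}\cdot\frac{\sqrt{\dim_{PR}(X)}}{n-1}.
\]
\end{corollary}

The first factor averages to $1$ over the choice of row. The average limiting score is thus at most $\sqrt p/(n-1)$, although only one point has moved relative to the rest.

\paragraph{Sensitivity to transformations preserving linear separability} Because the limit is the same for every $v$, the direction can be chosen so that a given linear classifier is unaffected. We make explicit the condition $p\ge2$, which the original argument also uses.

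\begin{corollary}[\citealp{davari2023}, Cor.~4]\label{cor:sep}
In the setting of Thm.~\ref{thm:main}, let $p\ge2$, and suppose that $\langle w,x_i\rangle\le k$ for $i\in S$ and $\langle w,x_i\rangle>k$ for $i\notin S$. There is a unit vector $v$ such that Eq.~\ref{eq:main} holds and, for every $c\geq 0$, the hyperplane $\langle w,x\rangle=k$ separates the two groups of rows of $X_{S,v,c}$ with unchanged margins.
\end{corollary}

\section{Discussion and Conclusion}\label{s:conclusion}

The sensitivity of linear CKA to subset translation follows from one of its invariances. A score that is continuous and ignores scale sees, in the limit of a large perturbation, only the perturbation. Indeed, the step in Eq.~\ref{eq:rescale} applies equally to any $D\in\R^{n\times p}$ with $HD\ne0$:
\[
\CKA(X,X+cD)=\CKA(X,HD+X/c)\longrightarrow\CKA(X,D).
\]
This includes several subsets moving in different directions. A single subset is special only in that $HD$ has rank one, which produces the closed form in Eq.~\ref{eq:main}. Like the original theorem, these statements concern the linear kernel and the HSIC estimator of Sec.~\ref{s:background}; we make no claim about nonlinear kernels or debiased estimators.

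\appendix
\section{Proofs}\label{a:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be the indicator vector of $S$, let $u=Hs=s-\rho\one$, and let $\Sigma=\frac1nX^\top X$ be the covariance matrix. Since $H$ is an orthogonal projection and $HX=X$,
\[
\|u\|^2=s^\top u=n\rho(1-\rho)>0,\qquad X^\top u=X^\top s=n\rho\,\E_{x\in S}[x].
\]
Centering $X_{S,v,c}=X+c(\one-s)v^\top$ gives $X-cuv^\top$. Divide this matrix by $-c$. As Eq.~\ref{eq:cka} is scale invariant and is continuous at $Y=uv^\top\ne0$, the score is defined for all large $c$ and
\begin{equation}\label{eq:rescale}
\CKA(X,X_{S,v,c})=\CKA(X,\,uv^\top-X/c)\;\xrightarrow[c\to\infty]{}\;\CKA(X,uv^\top).
\end{equation}
Using $\|av^\top\|_F=\|a\|$ for any vector $a$, we read the limit off Eq.~\ref{eq:cka}:
\begin{equation}\label{eq:evaluate}
\CKA(X,uv^\top)=\frac{\|X^\top u\|^2}{n\|\Sigma\|_F\,\|u\|^2}
=\frac{\rho}{1-\rho}\cdot\frac{\|\E_{x\in S}[x]\|^2}{\|\Sigma\|_F}.
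\end{equation}
This is Eq.~\ref{eq:main}, because $\sqrt{\dim_{PR}(X)}=\tr\Sigma/\|\Sigma\|_F$ and $\tr\Sigma=\E_{x\in X}[\|x\|^2]$. The middle expression also equals $\CKA(X,u)=\CKA(X,s)$, which gives Eq.~\ref{eq:label}.

For the stated ranges, $\rho\le\frac12$ means $\rho\le1-\rho$, and $\sum_i\lambda_i^2\le(\sum_i\lambda_i)^2\le p\sum_i\lambda_i^2$ by $\lambda_i\ge0$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outlier}]
Here $\rho=1/n$, so $\Gamma(\rho)=1/(n-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
As in \citet{davari2023}, take a unit vector $v$ orthogonal to $w$; one exists since $p\ge2$. Adding $cv$ to a row does not change its signed distance to the hyperplane, and Thm.~\ref{thm:main} applies to every unit vector.
\end{proof}

\end{document}
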